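# OAK: Offline Aggregation with Knots for Arbitrary Black-Box Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner can follow the best sequence of experts at a logarithmic cost per switch, whatever the experts are. Offline estimators have seen all the data, and comparable guarantees for them have required special structure or a noisier training sample. We show that in Gaussian regression neither is needed. Given any $M$ estimators as black boxes, our algorithm OAK selects knots and an estimator for each piece. Its squared error is at most $1+\varepsilon$ times the sum of the best high-probability squared errors on the pieces of any partition, plus $O(\sigma^2\log(nM/\delta)/\varepsilon)$ per piece. The competitors run on the full data at the original noise level, and they may be discontinuous. For fixed $\varepsilon$, OAK makes polynomially many calls to them. The competitors' errors are measured at a polynomially small failure probability, and we prove that this is necessary.

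## 1. Introduction

Most guarantees in nonparametric regression concern an estimator whose hyperparameters were set by someone who knows the ground truth. Removing that assumption usually takes a new analysis for each estimator, or a new estimator. This paper gives one procedure that removes it for every estimator with a high-probability guarantee.

We observe
$$y_i=f(x_i)+Z_i,\qquad i=1,\dots,n, \tag{1}$$
at fixed covariates, with independent $\mathcal N(0,\sigma^2)$ noise. For $f$ of bounded first-order total variation, Madhow, Baby and Wang (2025) obtain a parameter-free estimator, AKORN, by feeding the data to an online learner. Their analysis rests on a property of Follow-the-Leading-History (Hazan & Seshadhri, 2007): it competes with every partition of the data into intervals and every assignment of experts to those intervals. They compare AKORN empirically with oracle-tuned trend filtering. They close with the prospect of combining online adaptivity with the accuracy of the best offline methods.

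Can the offline methods themselves serve as the experts? The obstacle is that an offline expert has already seen the responses on which it would be graded. We overcome it with OAK (Offline Aggregation with Knots), which has the following properties.

1. OAK assumes only that the experts are measurable. Free-knot splines, trees, hard thresholding and trained neural networks all qualify.
2. It competes with every partition $\Pi$ into intervals. With probability $1-\delta$,
$$\sum_{i=1}^n(\hat\theta_i-f(x_i))^2\le\min_\Pi\sum_{P\in\Pi}\Big[(1+\varepsilon)\,r_P^2+O\Big(\frac{\sigma^2\log(nM/\delta)}{\varepsilon}\Big)\Big].$$
Here $r_P$ is the high-probability error of the best expert on $P$, at this particular $f$.
3. The benchmark gives each expert all the data, with no added noise.
4. For fixed $\varepsilon$, the running time is polynomial in $n$, $M$ and $1/\delta$.

### 1.1. Key Techniques and Other Contributions

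1. We split off a small validation sample and let the expert fill the gap repeatedly, using data simulated from its own last answer. If this Markov chain stays in a small ball, it forgets the validation sample. Whether it stays there can be observed.
2. This gives a subroutine, GRAFT, that turns any estimator into one of essentially the same accuracy and attaches a score to it. The score does the job of Stein's risk estimate and needs no differentiability.
3. We construct $n$ experts, one of which recovers the signal exactly with probability $1-n^{-c}$, for which no estimator has polylogarithmic error. Here $c<1$ is arbitrary. The tail level in our benchmark therefore has the right polynomial form.

## 2. Related Work

Aggregating $M$ fixed vectors costs order $\sigma^2\log M$ (Dai et al., 2012). Bellec (2018) asks whether the price rises when the candidates depend on the data. Following Leung & Barron (2006) and Dalalyan & Salmon (2012), he shows that it does not for affine estimators of bounded operator norm. Peng (2026) continues the affine theory. Bellec & Zhang (2021) analyze tuning by Stein's risk estimate under a Lipschitz assumption.

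Other results allow arbitrary candidates and change the benchmark. The bounds of Baraud et al. (2014) include a candidate's distance to a prescribed family of subspaces. Those of Chaudhuri & Chatterjee (2023) include the error of versions of the candidates trained on part of the data. For discrete data, Ordentlich (2013) combines two arbitrary denoisers with excess total loss $o(n)$.

A Gaussian observation can be split into two independent, noisier ones (Nemirovski, 2000; Tian, 2020). Oliveira et al. (2021) use this to estimate the risk of any estimator at an inflated noise level. We use the same split, and our chain undoes the inflation. To our knowledge, a logarithmic remainder for arbitrary estimators at the original noise level is new even for a partition with one piece.

Several ingredients are classical. The chain resembles stochastic EM (Celeux & Diebolt, 1985), and we analyze it by Doeblin's coupling. The correction in our score resembles the Monte Carlo covariance penalties of Breiman (1992) and Ye (1998). The stopping rule follows Lepski (1991). The lower bound uses the random-coding function of Gallager (1965).

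## 3. Problem Setup

Write (1) as $Y=\theta+Z$, where $\theta_i=f(x_i)$ and $n\ge2$. For each interval $P\subset\{1,\dots,n\}$ we are given $M$ measurable maps $A_{1,P},\dots,A_{M,P}:\mathbb R^n\to\mathbb R^P$, called experts. For example, $A_{j,P}$ may run method $j$ on all the data and report the coordinates in $P$, or it may run method $j$ on $P$ alone.

**Definition 3.1.** The *radius* of $A:\mathbb R^n\to\mathbb R^P$ at $\theta$ and level $\delta_0$ is
$$r(A)=\min\{\rho\ge0:\ \Pr\nolimits_\theta(\|A(Y)-\theta_P\|>\rho)\le\delta_0\}.$$
We set $r_P=\min_j r(A_{j,P})$. The algorithm does not know these numbers.

*Remark 3.2.* The noise level in this definition matters. Let $\theta=0$, $u=\sqrt{2\log(1/\delta_0)}$ and $A(y)=y\,\mathbf 1\{\|y\|>\sigma(\sqrt n+u)\}$. Then $r(A)=0$. If the variance is multiplied by $1+\eta$ with $\eta\gg u/\sqrt n$, the squared error of $A$ is of order at least $n\sigma^2$. Ordinary noise splitting also pays a remainder of order $\sigma^2/\eta$. Its guarantee here is therefore no better than order $\sigma^2\sqrt n/u$, far above the $n^{1/5}$ scale relevant to AKORN.

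### 3.1. Additional assumptions

Like AKORN, OAK is given $\sigma$. We assume nothing about $\theta$ or the covariates. A randomized expert is handled by drawing its seed once and conditioning on it wherever we condition on $R$ below.

### 3.2. Additional Notation

Norms are Euclidean, and vectors in $\mathbb R^P$ are padded with zeros when added to vectors in $\mathbb R^n$. The letter $C$ denotes absolute constants. Given $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, set
$$\ell=\log\frac{11Mn^3}{\delta},\quad \alpha=e^{-\ell},\quad t=\sqrt{2\ell},\quad \gamma=\frac{\varepsilon}{500},\quad a=\frac t\gamma,\quad b=\frac a\gamma,$$
$$T=\lceil e^{5b^2}\rceil,\qquad \delta_0=e^{-26b^2},\qquad K=\lceil\log_2n\rceil,\qquad \tau_k=2^k\sigma .$$
Thus $\delta_0\ge(\delta/nM)^{C/\varepsilon^4}$. All radii are taken at this level.

## 4. GRAFT and OAK

### 4.1. GRAFT: Scoring One Black Box

GRAFT (GRading After Filling in the Test fold) works through the scales $\tau_K,\dots,\tau_1$. At scale $\tau$ it writes $Y=R+\eta V$, where $\eta=\sigma^2/\tau^2$ and $V\sim\mathcal N(\theta_P,\tau^2I)$ is independent of $R$.

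Replacing $V$ by an independent copy would give the expert an input with exactly the original law, and would leave $V$ free for validation. Drawing that copy requires $\theta_P$. GRAFT uses the expert's last answer in its place.

**Algorithm 1** GRAFT$(A,P)$

1. Set $u_0\leftarrow A(Y)$ and $(z,c)\leftarrow(Y_P,\ a^2\tau_K^2/4)$. If $\|u_0-Y_P\|>a\tau_K$, return $(z,c)$.
2. For $k=K,K-1,\dots,1$:
   - (a) Draw $G\sim\mathcal N(0,(\tau_k^2-\sigma^2)I_P)$. Set $V=Y_P+G$, $\eta=\sigma^2/\tau_k^2$ and $R=Y-\eta V$.
   - (b) From $u_0$, run $T$ independent copies of the chain
   $$u_{s+1}=A\big(R+\eta(u_s+\tau_k\xi_s)\big),\qquad s=0,\dots,T-1,$$
   drawing a fresh $\xi_s\sim\mathcal N(0,I_P)$ at every step.
   - (c) If any state is farther than $a\tau_k$ from $u_0$, return $(z,c)$.
   - (d) Let $z_k$ be the last state of the first copy, and let $c_k=\|Y_P-z_k\|^2-2\langle G,z_k-u_0\rangle$.
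   - (e) If $k<K$ and $|c_k-c_{k+1}|>15ab\tau_k^2$, return $(z,c)$.
   - (f) Set $(z,c)\leftarrow(z_k,\ c_k+6ta\tau_k^2)$.
3. Return $(z,c)$.

### 4.2. OAK

Scores can be compared across experts and added across disjoint intervals. Knot selection then becomes a shortest-path problem.

**Algorithm 2** OAK

1. For each interval $P$, run GRAFT$(A_{j,P},P)$ for all $j$. Keep the output $(z_P,c_P)$ with the smallest score.
2. With $\lambda=\sigma^2\ell/\varepsilon$, find a partition $\hat\Pi$ into intervals that minimizes $\sum_{P\in\Pi}(c_P+\lambda)$.
3. Output the vector $\hat\theta$ that equals $z_P$ on each $P\in\hat\Pi$.

### 4.3. Computational Complexity

Step 2 of OAK takes $O(n^2)$ time by dynamic programming. Step 1 makes at most $Mn^2(1+KT^2)\le(nM/\delta)^{C/\varepsilon^4}$ calls to the experts, with $O(n)$ further work per call. The exponent is far too large for practical use, and we have not tried to reduce it.

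## 5. Theoretical Results

We first state the guarantee for one expert. Up to a shift that is the same for all experts, the score is at least the actual loss and at most the squared radius, apart from small errors.

**Theorem 6.1** (Bound on the GRAFT score)**.** *Fix $\theta$, $P$ and any measurable $A:\mathbb R^n\to\mathbb R^P$. With probability at least $1-11K\alpha$, the output of GRAFT satisfies*
$$(1-34\gamma)\|z-\theta_P\|^2\ \le\ c-\|Z_P\|^2\ \le\ (1+193\gamma)\,r(A)^2+48\sigma^2t^2/\gamma .$$

Our main result follows by adding scores over pieces.

**Theorem 6.2** (Bound on OAK error)**.** *For any experts and any $\theta\in\mathbb R^n$, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta\|^2+\frac{\sigma^2\ell}{\varepsilon}|\hat\Pi|\ \le\ \min_\Pi\sum_{P\in\Pi}\Big[(1+\varepsilon)r_P^2+C\,\frac{\sigma^2\ell}{\varepsilon}\Big],$$
*where the minimum is over all partitions of $\{1,\dots,n\}$ into intervals.*

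The left side controls the number of knots as well as the error. The right side ranges over exponentially many combinations of experts, although $\delta_0$ is only polynomially small. Taking one piece gives a general adaptation theorem.

**Corollary 6.3.** *Let $\Theta_1,\dots,\Theta_M\subset\mathbb R^n$ be arbitrary sets. Suppose $\Pr_\theta(\|A_j(Y)-\theta\|>\rho_j)\le\delta_0$ for all $\theta\in\Theta_j$. Then OAK, which knows neither the sets nor the $\rho_j$, satisfies*
$$\|\hat\theta-\theta\|^2\le(1+\varepsilon)\rho_j^2+C\sigma^2\ell/\varepsilon$$
*with probability at least $1-\delta$, for every $j$ and every $\theta\in\Theta_j$.*

Consider a hyperparameter grid of polynomial size. Any oracle-tuned bound that is polylogarithmic in the inverse failure probability now holds without tuning, up to logarithms. If the failure probability enters only through a lower-order term and the squared error is much larger than $\sigma^2\ell$, the leading constant is also preserved up to $1+\varepsilon$.

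For convex-penalized least squares, the benchmark can be the realized loss.

**Corollary 6.4.** *If all experts are 1-Lipschitz, then with probability at least $1-2\delta$,*
$$\|\hat\theta-\theta\|^2\le\min_\Pi\sum_{P\in\Pi}\Big[(1+\varepsilon)^2\min_j\|A_{j,P}(Y)-\theta_P\|^2+C\sigma^2\ell/\varepsilon^5\Big].$$

Trend filtering is a proximal map and hence 1-Lipschitz. Corollary 6.4 therefore covers the oracle in the experiments of Madhow et al. (2025), even if that oracle may change the order and the penalty from piece to piece.

Finally, the level $\delta_0$ must be polynomially small, even with unlimited computation.

**Theorem 6.5** (Necessity of the tail level)**.** *Fix $c\in(0,1)$ and $\kappa\in(0,1/2)$. For all large $n$ there are estimators $A_1,\dots,A_n$ and a set $\Theta\subset\{0,\sigma\}^n$ such that:*

1. *for each $\theta\in\Theta$, some $j$ has $\Pr_\theta(A_j(Y)=\theta)\ge1-n^{-c}$;*
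2. *for every estimator $\hat\theta$, some $\theta\in\Theta$ has $\Pr_\theta\big(\|\hat\theta-\theta\|^2\ge\sigma^2e^{(\log n)^\kappa}\big)\ge1/2$.*

For $M=n$ and fixed $\varepsilon,\delta$, radii at a level $n^{-O(1)}$ can thus be matched with remainder $O(\sigma^2\log n)$. At level $n^{-c}$ with $c<1$, no leading factor makes a polylogarithmic remainder possible.

## 6. Proof Sketches

### 6.1. Proof Sketch of Theorems 6.1 and 6.2

Expanding the score gives
$$c_k-\|Z_P\|^2-\|z_k-\theta_P\|^2=2\langle G,u_0-\theta_P\rangle-2\langle V-\theta_P,z_k-\theta_P\rangle. \tag{2}$$
The first inner product is small because $G$ is independent of $Y$. The second is small if $z_k$ is nearly independent of $V$.

Given $R$, the chain depends on $V$ only through its starting point. Any two chains that remain near $\theta_P$ can be coupled so that they meet. A confined chain near $\theta_P$ therefore forgets its start (Lemma A.2). Meanwhile its inputs have nearly the law of real data, so the expert stays accurate (Lemma A.1).

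At fine scales the chain may be confined far from $\theta_P$, and then (2) is uncontrolled. We cannot tell when this happens. However, steps (c) and (e) ensure that all such scales together change the loss and the score by only $O(\gamma)$ times the loss.

The shifts $\|Z_P\|^2$ add up to $\|Z\|^2$ for every partition, which gives Theorem 6.2. Appendix A has the complete proofs.

### 6.2. Proof Sketch of Theorem 6.5

We build a code whose decoding errors involve only a few candidates, which lie far apart. Taking many copies of a code and then discarding most codewords at random doubles the squared distance of typical errors. At the right discard rate, the number of plausible candidates stays under control, so the step can be repeated. We then color the final code with $n$ colors. Each color class is decodable, while their union is not. Appendix B has the complete proof.

## 7. Conclusion and Future Work

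The partition guarantee behind AKORN extends to arbitrary offline experts, with leading constant $1+\varepsilon$ and a logarithmic cost per knot. The price is that experts are judged by their high-probability error, and Theorem 6.5 shows that this price is unavoidable.

OAK needs Gaussian noise of known variance, its output may jump at the knots, and its running time is impractical. We have not determined the best exponent in $\delta_0$. We also leave open whether a single output can match $r_P$ on every interval simultaneously.

## A. Proofs for GRAFT and OAK

We use Gaussian concentration in the following form. If $g$ is 1-Lipschitz, then $\Pr(g(Y)-\mathbb Eg(Y)>\sigma s)\le e^{-s^2/2}$, and the same holds for $-g$.

### A.1. Properties of One Scale

Fix $A$, $P$ and $\tau=\tau_k$, and write $r=r(A)$. The pair $(R,V)$ is jointly Gaussian, distinct coordinates are independent, and $\operatorname{Cov}(R_i,V_i)=\sigma^2-\eta\tau^2=0$. Hence $V\sim\mathcal N(\theta_P,\tau^2I)$ is independent of $R$.

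For the analysis, carry out steps (a), (b) and (d) at every scale, even after the algorithm has returned. Call a scale *confined* if all its states lie within $a\tau$ of $u_0$.

**Lemma A.1** (Accuracy)**.** *With probability at least $1-\alpha$, every step at this scale that starts within $2b\tau$ of $\theta_P$ ends within $r$ of $\theta_P$.*

*Proof.* Let $E_R=\{v:\|A(R+\eta v)-\theta_P\|>r\}$, and let $\psi(R)$ be its measure under $\mathcal N(\theta_P,\tau^2I)$. Since $Y=R+\eta V$ with $V$ independent of $R$, we have $\mathbb E\psi(R)\le\delta_0$.

The likelihood ratio of $\mathcal N(u,\tau^2I)$ to $\mathcal N(\theta_P,\tau^2I)$ has second moment $e^{\|u-\theta_P\|^2/\tau^2}$. Condition on $R$ and the past, and suppose $\|u_s-\theta_P\|\le2b\tau$. By Cauchy–Schwarz, $u_s+\tau\xi_s\in E_R$ with probability at most $e^{2b^2}\sqrt{\psi(R)}$. A union bound over the $T^2$ steps and Jensen's inequality bound the failure probability by
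$$T^2e^{2b^2}\sqrt{\delta_0}\le4e^{-b^2}\le\alpha.\qquad\square$$

**Lemma A.2** (Forgetting)**.** *The probability that the scale is confined, $\|u_0-\theta_P\|\le b\tau$, and*
$$|\langle V-\theta_P,z_k-\theta_P\rangle|>t\tau\|z_k-\theta_P\| \tag{3}$$
*is at most $6\alpha$.*

*Proof.* Condition on $R$, which fixes the transition kernel. Call a point $u$ *stable* if a chain started at $u$ stays within $a\tau$ of $u$ for $T$ steps with probability at least $1-\alpha$. If $u_0$ is not stable, the scale is confined with probability at most $(1-\alpha)^T\le\alpha$.

Let $S$ be the set of stable points within $b\tau$ of $\theta_P$. It remains to show that $\Pr(u_0\in S\text{ and (3) holds})\le5\alpha$. Assume $S$ is nonempty and fix $u^*\in S$. This point does not depend on $V$.

For any $u\in S$, couple the chains from $u$ and $u^*$ by maximally coupling their Gaussian inputs at each step. Once they meet, keep them equal. While each is within $a\tau$ of its start, they are at most $4b\tau$ apart. Their inputs then coincide with probability at least $2\Phi(-2b)\ge e^{-4b^2}$, where $\Phi$ is the standard normal distribution function. So the laws of the two final states differ in total variation by at most
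$$2\alpha+(1-e^{-4b^2})^T\le3\alpha .$$

Let $z^*$ be the final state of an independent chain from $u^*$. Condition also on $V$, which fixes $u_0=A(R+\eta V)$. If $u_0\in S$, replacing $z_k$ by $z^*$ changes the conditional probability of (3) by at most $3\alpha$. Given $R$, the vector $z^*$ is independent of $V$. After averaging over $V$, (3) therefore holds for $z^*$ with probability at most $2e^{-t^2/2}=2\alpha$. $\square$

### A.2. Proof of Theorem 6.1

Write
$$d=\|u_0-\theta_P\|,\quad d_k=\|z_k-\theta_P\|,\quad e_k=c_k-\|Z_P\|^2,\quad B=a\tau_K/2.$$
Call scale $k$ *near* if $d\le b\tau_k$. We work on the event that:

- $d\le r$ and $\|Z_P\|\le\sigma(\sqrt n+t)$, which implies $\|Z_P\|\le B/2$;
- at every scale, the conclusion of Lemma A.1 holds, the event of Lemma A.2 fails, and $|\langle G,u_0-\theta_P\rangle|\le t\tau_kd$.

Since $G$ is independent of $u_0$, the last condition fails with probability at most $2\alpha$ per scale. The total failure probability is at most $\delta_0+\alpha+9K\alpha\le11K\alpha$.

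**Scores at near, confined scales.** We have
$$\|Y_P-z_k\|^2=\|Z_P\|^2+d_k^2-2\langle Z_P,z_k-\theta_P\rangle.$$
Substituting $Z_P=V-\theta_P-G$ gives (2). At a confined scale, $|d_k-d|\le a\tau_k$. If the scale is also near, (2) gives $|e_k-d_k^2|\le2t\tau_k(d+d_k)$. This has two consequences:
$$|e_k-d_k^2|\le4t\tau_kd_k+2ta\tau_k^2\le\gamma d_k^2+6ta\tau_k^2, \tag{4}$$
$$|e_k-d^2|\le(2t+a)\tau_k(d+d_k)\le(2t+a)(2b+a)\tau_k^2\le3ab\tau_k^2. \tag{5}$$

**The algorithm does not stop early.** Suppose $a\tau_k\ge2r$. Then scale $k$ is near. By Lemma A.1 and induction, all its states lie within $r$ of $\theta_P$, so it is confined. The same holds at all coarser scales. For $k<K$, (5) gives $|c_k-c_{k+1}|\le15ab\tau_k^2$. Hence every scale with $a\tau_k\ge2r$ passes both tests. If $r\le B$, then scale $K$ is one of these, and step 1 also passes because $\|u_0-Y_P\|\le r+\|Z_P\|\le2B$.

The initial pair $(Y_P,B^2)$ is therefore returned only if $r>B$. In that case $\|Z_P\|^2\le B^2-\|Z_P\|^2\le r^2$, and the theorem holds.

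Otherwise, let $k$ be the last scale to reach step (f). Either $k=1$, or scale $k-1$ failed a test and so $a\tau_{k-1}<2r$. Thus
$$\tau_k\le\max\{2\sigma,\ 4r/a\}. \tag{6}$$
The output has loss $d_k^2$ and satisfies $c-\|Z_P\|^2=e_k+6ta\tau_k^2$.

**Case 1: scale $k$ is near.** All its states lie within $(a+b)\tau_k\le2b\tau_k$ of $\theta_P$, so $d_k\le r$ by Lemma A.1. By (4),
$$(1-\gamma)d_k^2\le c-\|Z_P\|^2\le(1+\gamma)r^2+12ta\tau_k^2 .$$
By (6), the last term is at most $48\sigma^2t^2/\gamma+192\gamma r^2$, as required.

**Case 2: $d>b\tau_k$.** Since step 1 passed, $d\le a\tau_K+\|Z_P\|\le b\tau_K$, so scale $K$ is near. Let $h$ be the smallest near scale. Then $h>k$ and $b\tau_h<2d$. The scales $k,\dots,h$ all passed their tests. By (5) at scale $h$ and test (e),
$$|e_k-d^2|\le3ab\tau_h^2+15ab\sum_{i=k}^{h-1}\tau_i^2\le8ab\tau_h^2\le32\gamma d^2 .$$
Also $d_k\le d+a\tau_k\le(1+\gamma)d$ and $6ta\tau_k^2\le6\gamma^3d^2\le\gamma d^2$. Hence
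$$(1-34\gamma)d_k^2\le(1-32\gamma)d^2\le c-\|Z_P\|^2\le(1+33\gamma)d^2\le(1+33\gamma)r^2.\qquad\square$$

### A.3. Proof of Theorem 6.2 and Its Corollaries

There are at most $Mn^2$ runs of GRAFT, and $K\le n$. So Theorem 6.1 holds for all of them with probability at least $1-\delta$. Every partition has $\sum_P\|Z_P\|^2=\|Z\|^2$, and $48\sigma^2t^2/\gamma=48000\lambda$. For any $\Pi$, therefore,
$$\begin{aligned}(1-34\gamma)\big(\|\hat\theta-\theta\|^2+\lambda|\hat\Pi|\big)&\le\sum_{P\in\hat\Pi}(c_P+\lambda)-\|Z\|^2\\&\le\sum_{P\in\Pi}(c_P+\lambda)-\|Z\|^2\\&\le\sum_{P\in\Pi}\big[(1+193\gamma)r_P^2+48001\lambda\big].\end{aligned}$$
Since $(1+193\gamma)/(1-34\gamma)\le1+\varepsilon$, Theorem 6.2 follows.

For Corollary 6.3, take $A_{j,P}=(A_j)_P$ and the partition with one piece.

For Corollary 6.4, the function $g(y)=\|A_{j,P}(y)-\theta_P\|$ is 1-Lipschitz. Concentration gives $r(A_{j,P})\le\mathbb Eg(Y)+\sigma\sqrt{52}\,b$. It also gives $\mathbb Eg(Y)\le g(Y)+\sigma t$ for all $j$ and $P$, with probability at least $1-\delta$. On that event $r(A_{j,P})^2\le(1+\varepsilon)g(Y)^2+C\sigma^2\ell/\varepsilon^5$. Substitute this into Theorem 6.2. $\square$

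## B. Proof of Theorem 6.5

Set $\sigma=1$. Apart from $n,c,\kappa,Y,Z,\theta$, the symbols in this appendix are local to it.

### B.1. Random Codes

A *random code* of length $d$ is a random nonempty set $\mathcal C\subset\{0,1\}^d$, together with a word $\theta$ that is uniform on $\mathcal C$ given $\mathcal C$. Let $Y=\theta+Z$, let $\varphi$ be the standard Gaussian density, and put $L_v=\varphi(Y-v)/\varphi(Y-\theta)$. A word $v\in\mathcal C$ *beats* $\theta$ if $L_v>1$. Ties between distinct words have probability zero. Let $p$ be the probability that some word beats $\theta$.

To *$J$-thin* a code, give its words independent uniform colors from $\{1,\dots,J\}$ and keep those with the color of $\theta$. The result is again a random code.

For $\rho\in[1/2,1]$, $\beta=1/(1+\rho)$ and $u\ge0$, define
$$\Gamma(\rho,u)=\mathbb E\Big(\sum_{v\in\mathcal C}\big(L_ve^{-u\|v-\theta\|^2}\big)^\beta\Big)^\rho .$$
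The term $v=\theta$ equals 1. We use five facts.

- **(F1)** $\Gamma$ is multiplicative over products of independent random codes.
- **(F2)** $\Gamma$ is nondecreasing in $\rho$. Indeed, if $\rho'\le\rho$, then $\sum y_v^{\beta'}\le(\sum y_v^\beta)^{\beta'/\beta}$ for $y_v\ge0$, and $\rho'\beta'/\beta\le\rho$.
- **(F3)** $\Gamma(\rho,u/2)^2\le\Gamma(\rho,0)\Gamma(\rho,u)$, by Cauchy–Schwarz for the sum and then for the expectation.
- **(F4)** $\log\Gamma(\rho,0)\ge\log(1+(\sqrt2-1)p)\ge p/3$.
- **(F5)** After $J$-thinning, the new value of $\Gamma(\rho,u)$ is at most $1+J^{-\rho}\Gamma(\rho,u)$. This follows from $(1+y)^\rho\le1+y^\rho$ and Jensen's inequality over the colors.

### B.2. Doubling the Size of Errors

Fix $\rho_*\in(\max\{c,1/2\},1)$ and $\nu\in(2,1/\kappa)$. For a large integer $H$, set
$$\Lambda=H^\nu,\quad h=\frac{1-\rho_*}{H},\quad s=4\log(6\Lambda),\quad m=\frac{2s\log(3\Lambda)}{h},\quad w=\frac1{6m}.$$
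Since $m=O(H\log^2H)$, we have $e^s\ge\Lambda\ge16e/w^2$ for large $H$. Call a random code *$(\rho,u)$-balanced* if
$$p\ge e^{-2m},\qquad\Gamma(\rho,0)\le1+\Lambda p,\qquad\Gamma(\rho,u)\le1+p/6 .$$

**Lemma B.1.** *Suppose a $(\rho_0,u)$-balanced code of length $d$ exists and $\rho_0-h\ge\rho_*$. Then for some $\rho\in[\rho_0-h,\rho_0]$ there is a $(\rho,u/2)$-balanced code of length at most $de^{3m}$.*

*Proof.* **Taking a product.** Let $g(\rho)=\log\Gamma(\rho,0)$, a smooth function. On $[\rho_0-h,\rho_0]$, (F2) and (F4) give $p/3\le g\le\log(1+\Lambda p)\le\min\{\Lambda p,s\}$. By the mean value theorem for $\log g$, some $\rho$ in this interval has $g'(\rho)\le g(\rho)\log(3\Lambda)/h$. Fix this $\rho$.

By (F2), $\log\Gamma(\rho,u)\le p/6\le g(\rho)/2$. So (F3) gives $\log\Gamma(\rho,u/2)\le3g(\rho)/4$.

Pass to the product of $N=\lceil s/g(\rho)\rceil$ independent copies. Then $s\le Ng(\rho)\le2s$ and $N\le6s/p\le e^{3m}$. For the product code,
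$$B:=\Gamma(\rho,0)\ge e^s,\qquad\Gamma(\rho,u/2)\le B^{3/4},\qquad\partial_\rho\log\Gamma(\rho,0)\le m. \tag{7}$$

**Finding the thinning rate.** Let $X=\log\sum_vL_v^\beta\ge0$, and let $Q$ be the probability measure with density $e^{\rho X}/B$ relative to the original one. Since $1-\beta\rho=\beta$, the law of $\theta$ given $(\mathcal C,Y)$ under $Q$ is $q(v)\propto\varphi(Y-v)^\beta$. Moreover $X=-\log q(\theta)$. We can write
$$\Gamma(\rho,0)=\mathbb E\,\frac1{|\mathcal C|}\int\Big(\sum_{v\in\mathcal C}\varphi(y-v)^{1/(1+\rho)}\Big)^{1+\rho}dy .$$
The logarithmic derivative of the integrand in $\rho$ is the entropy of $q$. Hence $\mathbb E_QX=\partial_\rho\log\Gamma(\rho,0)\le m$.

By Markov's inequality, $Q(X<2m)\ge1/2$. So some integer $0\le k\le2m$ has $Q(k\le X<k+1)\ge w$. Under the original measure this event has probability at least $wBe^{-\rho(k+1)}$, which forces $e^{k+1}\ge we^s$. Therefore $we^k/2\ge1$, and
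$$J:=\lfloor we^k/2\rfloor\ge we^k/4 .$$

The $Q$-probability that $X\ge k$ and $\theta$ is among the $J$ most likely words is at most $Je^{-k}\le w/2$. Changing measure back, at least $J$ words beat $\theta$ with probability at least $(w/2)Be^{-\rho(k+1)}$.

**Thinning.** Now $J$-thin the product code. Among any $J$ words other than $\theta$, at least one survives with probability $1-(1-1/J)^J\ge1/2$. The new error probability $p'$ thus satisfies
$$p'\ge\frac w4Be^{-\rho(k+1)}\ge\frac{w^2}{16e}BJ^{-\rho}\ge\frac{BJ^{-\rho}}\Lambda .$$
The first inequality also gives $p'\ge(w/4)e^{s-2m-1}\ge e^{-2m}$. By (F5) and (7), the thinned code has
$$\Gamma(\rho,0)\le1+\Lambda p',\qquad\Gamma(\rho,u/2)\le1+B^{-1/4}\Lambda p'\le1+p'/6.\qquad\square$$

### B.3. Completing the Proof

The code $\{0,1\}$ has $p=\Phi(-1/2)>0.3$ and $\Gamma(1,u)=1+e^{-1/8-u/2}$. It is therefore $(1,8)$-balanced for large $H$. Applying Lemma B.1 $H$ times gives a $(\rho,u)$-balanced code with $\rho\ge\rho_*$, $u=2^{3-H}$ and length at most $e^{3mH}$.

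**No small ball holds the posterior.** Let $D^2=1/(10u)$. If a word within $D$ of $\theta$ beats $\theta$, the variable averaged in $\Gamma(\rho,u)$ is at least $(1+e^{-1/10})^{1/2}>4/3$. That variable is always at least 1 and has mean at most $1+p/6$. So this event has probability at most $p/2$.

Call a word *locally best* if it is more likely than every other word within distance $D$. We have shown that $\theta$ is locally best with probability at least $1-p/2$. A ball of radius $D/2$ contains at most one locally best word. The posterior mass of that word is at most the largest posterior mass, whose mean is $1-p$. Let $S$ be the largest posterior mass of a ball of radius $D/2$, given $(\mathcal C,Y)$. Then
$$\mathbb ES\le p/2+(1-p)=1-p/2 .$$

Pass to the product of $\lceil6/p\rceil$ copies. The posterior factorizes, and a ball is contained in a product of balls of the same radius. The product code therefore has $\mathbb ES\le e^{-3}<0.05$. It also has $\Gamma(\rho,0)\le e^{7\Lambda}$, and its length is at most $7e^{2m+3mH}\le e^\Lambda$ for large $H$.

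**Each color is decodable.** Choose the largest $H$ with $8\Lambda\le(\rho_*-c)\log n$, and pad the words with zeros to length $n$. Color them independently and uniformly with $n$ colors. Let $A_j$ return the most likely word of color $j$, or $0$ if there is none. By (F4) and (F5), the decoder for the color of $\theta$ fails with probability at most
$$3n^{-\rho}e^{7\Lambda}\le n^{-c}/10$$
for large $n$.

Let $\Theta$ be the set of words whose own decoder fails with probability at most $n^{-c}$. Item 1 holds by definition. By Markov's inequality, the fraction $F$ of words outside $\Theta$ has mean at most $0.1$.

Fix a realization of the code and its coloring with $F+\mathbb E[S\mid\mathcal C]\le0.15$. Any estimator, randomized or not, lands within $D/2$ of $\theta$ with probability at most $0.15$ on average over $\theta\in\mathcal C$. Its average over $\theta\in\Theta$ is then at most $0.15/0.85<1/2$.

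Finally, $D^2/4=2^H/320$, and $H$ is of order $(\log n)^{1/\nu}$ with $1/\nu>\kappa$. Hence $D^2/4\ge e^{(\log n)^\kappa}$ for large $n$, which proves item 2. $\square$
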